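# Limits of Linearly Convergent Mixup Learning Across Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup learning in a reproducing kernel Hilbert space (RKHS) can be solved at a linear rate when all data are on one machine. This study determines how much of that rate survives when the data are split between two clients. Up to lower-order factors, reaching objective error $\epsilon$ takes $\epsilon^{-c}$ bits of communication. We find the exact exponent $c$ for polynomial kernels and three standard smooth losses. For a sampled list of mixup examples, $c=1$. For the expected mixup risk with the linear kernel, $c=0$. For every higher degree, $c=1/5$ with the binary cross entropy loss, and $c=1/2$ with the smoothed and quadratic hinge losses when the regularization constant is at most $1/5$. The lower bounds are unconditional, allow any number of rounds, and also bound the information revealed about the data.

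## I. Introduction

Mixup [2] trains a predictor on convex combinations of pairs of examples. Obi, Saito, Sasaki and Kato [1] gave two algorithms for mixup learning in RKHS, both based on stochastic dual coordinate ascent [3]. Their cost depends on the objective error $\epsilon$ only through $\log(1/\epsilon)$. The guarantee has the same form for the binary cross entropy (BCE), smoothed hinge and quadratic hinge losses. Obi et al. proposed federated and privacy-preserving mixup learning as a next step.

Without mixup, a logarithmic cost carries over to federated learning, because each client can compute its own share of the gradient. With mixup, the two endpoints of an example may belong to different clients.

In this paper, we show that the logarithmic cost is then impossible for every protocol, apart from special cases, and we determine what replaces it. Table I lists the exponents of $1/\epsilon$. Each has matching upper and lower bounds. Losses that behave alike on one machine turn out to have different exponents.

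**Table I. Communication exponents for the kernel $(1+\langle x,x'\rangle)^p$.**

| Objective | Degree | Loss | Exponent | Statement |
|---|---|---|---|---|
| No mixing across clients | $p\ge1$ | all three | $0$ | known; Lemma 1 |
| Sampled mixup risk | $p\ge1$ | all three | $1$ | Theorem 1 |
| Expected mixup risk | $p=1$ | all three | $0$ | Theorem 2 |
| Expected mixup risk | $p\ge2$ | either hinge loss, $\lambda\le1/5$ | $1/2$ | Theorem 3 |
| Expected mixup risk | $p\ge2$ | BCE | $1/5$ | Theorem 4 |

Section II reviews earlier work, and Section III defines the problem. Section IV treats the sampled risk. Sections V–VII give three protocols for the expected risk and show that their exponents are optimal. All proofs are in the appendices.

## II. Related Work

Yoon et al. [4] call mixing across clients *global mixup*. Their FedMix method replaces it with a first-order Taylor approximation that uses averaged data. Our lower bounds limit the accuracy of every such replacement. Colin et al. [6] study gossip algorithms for pairwise objectives. For strongly convex objectives that are sums over clients, polylogarithmic communication in $1/\epsilon$ goes back to Tsitsiklis and Luo [5].

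The closest work is by Gopalan, Meka, Raghavendra, Singhal and Wigderson [7]. They study how two parties estimate the mean of a fixed public function under the product of their distributions. Their debiasing protocol gives the upper bound $1/2$ for all three losses. They also give a faster protocol for functions of bounded spectral norm, and lower bounds based on singular values and discrepancy.

These results leave the mixup problem undecided, because here the function to be averaged is determined by the predictor being learned. We show that a regularized optimum can realize an essentially hardest function under the hinge losses. Under BCE it cannot, and the exponent falls to exactly $1/5$. To our knowledge, no polynomial lower bound in $1/\epsilon$ was known for federated mixup.

Several tools are adapted from earlier work. Lemma 2 is a mean-square, information-theoretic variant of the bounds in [7]–[9]. Lemma 5 combines ideas from [7] with the sketch of [12]. Isolating the top-degree part of a structured matrix follows the pattern matrix method [10] and the lower bounds for subspace sketches [11].

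## III. Primal problem

A *record* is a pair $\zeta=(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. Clients A and B hold $m$ records each, with empirical distributions $P_A$ and $P_B$. Put $P=(P_A+P_B)/2$. Two records $\zeta,\zeta'$ and a weight $\eta\sim\mathrm{Beta}(\alpha,\alpha)$ give the example
$$x_\eta=(1-\eta)x+\eta x',\qquad y_\eta=(1-\eta)y+\eta y'.$$
As in [1], the mixup loss is
$$\phi_{\rm mup}(s;y)=\tfrac{1+y}{2}\phi_0(s)+\tfrac{1-y}{2}\phi_0(-s),$$
where $\phi_0$ is one of the three $1/\gamma$-smooth losses in Appendix A. A prime on a loss denotes its derivative in $s$.

The kernel is $\kappa(x,x')=(1+\langle x,x'\rangle)^p$. Its RKHS has dimension $D=\binom{d+p}{p}$ and an orthonormal basis of scaled monomials. Predictors therefore have short descriptions, and any large communication cost is due to mixup.

The *expected risk* is
$$R_P[f]=\frac\lambda2\|f\|^2+\mathbb E_{\zeta,\zeta'\sim P}\,\mathbb E_\eta\,\phi_{\rm mup}(f(x_\eta);y_\eta).$$
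The *sampled risk*, which is the objective of [1], replaces the expectation with an average over $n$ independent triples (index, index, weight). The list of triples is public.

Either risk $R$ is $\lambda$-strongly convex and $L$-smooth, where $L=\lambda+2^p/\gamma$. Its minimizer $f_\star$ satisfies $\|f_\star\|^2\le2\phi_0(0)/\lambda$. We also use
$$|f(x)|\le2^{p/2}\|f\|,\qquad \|\nabla R[f]\|^2\le2L\,(R[f]-R[f_\star]).\tag{1}$$

A protocol may use shared and private randomness, any number of rounds, and unlimited local computation. Its transcript $\Pi$ includes the shared randomness and the public list, and determines the output $\hat f$. The protocol is *$\epsilon$-accurate* if $\mathbb E[R[\hat f]-R[f_\star]]\le\epsilon$ for all datasets, where the expectation includes the list.

The parameters $p,\lambda,\gamma,\alpha$ are fixed. Positive constants $c,C$ and the notation $O(\cdot)$ may depend on them, and on the parameters $k,\delta$ introduced later. The *communication exponent* is the infimum of all $\beta\ge0$ such that, for some $C$, $\epsilon$-accurate protocols with $Cd^C\epsilon^{-\beta}$ bits exist for all $m,n,d$ and $\epsilon<1/2$.

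For random datasets, the *leakage* is the mutual information, in nats, between $\Pi$ and the data. It is at most the number of bits exchanged.

All our protocols use the following reduction. Unless stated otherwise, $\mathcal K$ is the ball $\|f\|^2\le2\phi_0(0)/\lambda$.

> **Lemma 1.** Let $\mathcal K$ be a public closed convex set of radius $O(1)$ that contains $0$ and $f_\star$. Suppose that, for every public $f\in\mathcal K$, each coordinate of $\nabla R[f]$ can be announced with root mean square (RMS) error $\rho$ using $B(\rho)$ bits. Then there is an $\epsilon$-accurate protocol with $O\big(D\log(1/\epsilon)\,B(c\sqrt{\epsilon/D})\big)$ bits.

When a protocol sends records, all features are first rounded toward zero to $O(\log(d/\rho))$ bits. This changes each gradient coordinate on $\mathcal K$ by $O(\rho)$. Without mixing across clients, $B(\rho)=O(\log(1/\rho))$, and the exponent is zero.

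## IV. Naïve federated problem and its challenge

The direct extension of [1] draws the mixup list and minimizes the sampled risk. The obstacle is that the gradient contains terms that are bilinear in the two datasets. By (1), an accurate protocol must make the gradient small. A protocol with small leakage cannot control those terms.

> **Lemma 2.** Let A and B hold independent uniform vectors $a,b\in\{\pm1\}^N$. Let
> $$\xi=u_\Pi(a)+v_\Pi(b)+a^\top M_\Pi b,$$
> where the functions $u_\Pi,v_\Pi$ and the matrix $M_\Pi$ are determined by $\Pi$. Suppose that, with probability at least $\pi_0$, the matrix $M_\Pi$ has Frobenius distance at least $\tau$ from every matrix of rank at most $\ell$, where $\ell>0$. If $I(a,b;\Pi)\le\pi_0\ell/40$, then $\mathbb E\xi^2\ge\pi_0\tau^2/8$.

The matrix may depend on the transcript, so the lemma applies to the gradient at the protocol's own output.

> **Theorem 1.** For every $p\ge1$, every $\lambda>0$ and each of the three losses, the sampled risk has communication exponent $1$. Already for $d=1$, $n=m$ and $\epsilon\le c/m$, there are random datasets on which every $\epsilon$-accurate protocol has leakage at least $cm$.

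Thus a constant amount of information per record is revealed at error $O(1/m)$.

The clients can do better by minimizing the expected risk directly. The minimizer $f_n$ of the sampled risk satisfies $\mathbb E\|f_n-\arg\min R_P\|^2=O(1/n)$, because the sampled gradient at $\arg\min R_P$ is an average of $n$ independent, bounded, centered vectors. The lower bounds below therefore also apply to the sampled risk whenever $n\ge1/\epsilon$.

## V. Moment approach

For a basis function $g$, define the symmetric function
$$F(\zeta,\zeta')=\mathbb E_\eta\big[\phi'_{\rm mup}(f(x_\eta);y_\eta)\,g(x_\eta)\big].$$
Then
$$\langle\nabla R_P[f],g\rangle=\lambda\langle f,g\rangle+\tfrac14\mathbb E_{P_A\times P_A}F+\tfrac14\mathbb E_{P_B\times P_B}F+\tfrac12\Gamma,\qquad \Gamma:=\mathbb E_{P_A\times P_B}F.\tag{2}$$
Only $\Gamma$ involves both clients.

For the linear kernel, a few moments of one client's prediction scores determine $\Gamma$ to high accuracy. This holds even for the hinge losses. Averaging over $\eta$ removes their kinks, except where the score of an endpoint lies at a kink.

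> **Theorem 2.** For $p=1$ and each of the three losses, the expected risk has a deterministic $\epsilon$-accurate protocol with $O(d\log^4(d/\epsilon))$ bits.

## VI. Debiasing approach

For higher degrees, the protocol of [7] estimates $\Gamma$ with RMS error $\rho$ from $O(1/\rho)$ exchanged records. This section shows that the resulting exponent is optimal for the hinge losses.

The hard datasets have two parts. Most records are *anchors*, which hold the optimum near a known predictor. The others are *probes*, which encode private bits.

Let $e_0$ be a unit vector and $d_0=d-1$. Under the anchor distribution $P_0$, the feature is $(e_0+u)/2$, with $u$ uniform on the unit sphere of $e_0^\perp$. The label is independent of the feature and has mean $4/5$.

> **Lemma 3.** Let $p\ge2$, and let $f_0$ minimize $R_{P_0}$. For $z\perp e_0$,
> $$f_0(\theta e_0+z)=\sum_{0\le j\le p/2}c_j\,(1+\theta/2)^{p-2j}\,(\|z\|^2/d_0)^j,\tag{3}$$
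> where each $c_j$ tends to a positive limit $c_j^\infty$ as $d\to\infty$. For either hinge loss with $\lambda\le1/5$,
> $$c_0^\infty(5/4)^p<1<c_0^\infty(3/2)^p.$$

To define the probes, fix an integer $k\ge1$. Let $q$ be a large power of two, and let $H$ be a $q\times q$ Hadamard matrix. Put $d_0=kq$ and $N=q^k$, and identify $e_0^\perp$ with $(\mathbb R^q)^k$. For $i,j\in[q]^k$, define the unit vectors
$$z_i=k^{-1/2}(e_{i_1},\dots,e_{i_k}),\qquad z'_j=(kq)^{-1/2}(He_{j_1},\dots,He_{j_k}).$$
They satisfy
$$t_{ij}:=\langle z_i,z_j'\rangle=\frac1{k\sqrt q}\sum_{l=1}^kH_{i_lj_l},\qquad \|(1-\eta)z_i+\eta z_j'\|^2=1-2\eta(1-\eta)(1-t_{ij}).\tag{4}$$
The probe features are $x_i=\theta e_0+rz_i$ and $x_j'=\theta e_0+rz_j'$, where $\theta^2+r^2\le1$. Define
$$(G_f)_{ij}=\mathbb E_\eta\,\phi_0'\big(f((1-\eta)x_i+\eta x_j')\big).$$
Call a matrix *low-degree* if each column is a polynomial in $z_i$ of degree less than $k$.

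> **Lemma 4.** Let $0<\Delta\le1$ and $0<|\chi|\le1$, and let $q$ be sufficiently large. Suppose that, whenever $\|f-f_0\|\le\Delta$, the matrix $G_f-\chi H^{\otimes k}$ is entrywise within $|\chi|/4$ of a low-degree matrix. Then there are random datasets with $m=O(N/\Delta^2)$ on which every $\epsilon$-accurate protocol for the expected risk has leakage at least $cN$, provided that
> $$\epsilon\le c\,\chi^2\Delta^8/N^2.$$

For the hinge losses, we place the probes just outside a sphere on which $f_0=1$. A segment between probes of different clients then contributes to the gradient only if it enters that sphere.

> **Theorem 3.** Let $p\ge2$ and $\lambda\le1/5$. For the smoothed and quadratic hinge losses, the expected risk has communication exponent $1/2$. Moreover, for every $\delta>0$ and all sufficiently small $\epsilon$, there are random datasets with $d\le\epsilon^{-\delta}$ and $m\le\epsilon^{-1/2}$ on which every $\epsilon$-accurate protocol has leakage at least $\epsilon^{-1/2+\delta}$.

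Some restriction on $\lambda$ is necessary. For large $\lambda$, no predictor in $\mathcal K$ reaches a kink. Then $F$ is a polynomial of bounded degree, and $d^{O(1)}$ moments determine $\Gamma$.

## VII. Spectral approach

For BCE, debiasing is not optimal. The optimum is a bounded mixture of kernel functions, so $f_\star(x_\eta)$ is a bilinear form of bounded nuclear norm in features of the two endpoints. Composition with the sigmoid nearly preserves the resulting decay of singular values. The next lemma turns this decay into a saving. Write $s_j(T)$ for the $j$th largest singular value of $T$.

> **Lemma 5.** Let $\Xi,\Xi'$ be public maps from records to vectors of norm $O(1)$, and let $T$ be a public matrix. By exchanging $2N$ records and $O(N)$ real numbers, the clients can estimate $\langle\mathbb E_{P_A}\Xi,\;T\,\mathbb E_{P_B}\Xi'\rangle$ with RMS error $O(s_{N+1}(T)\,N^{-3/2})$.

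In our application $s_N(T)=O(N^{-1+\delta})$, so the objective error is nearly $N^{-5}$. The anchors and probes of Section VI show that this cannot be improved.

> **Theorem 4.** Let $p\ge2$ and $\lambda>0$. For the BCE loss, the expected risk has communication exponent $1/5$. Moreover, for every $\delta>0$ and all sufficiently small $\epsilon$, there are random datasets with $d\le\epsilon^{-\delta}$ and $m\le\epsilon^{-1/5}$ on which every $\epsilon$-accurate protocol has leakage at least $\epsilon^{-1/5+\delta}$.

## VIII. Conclusions

The linear convergence established in [1] extends to two clients for the linear kernel, provided that they minimize the expected risk. From degree two onward, the optimal exponents are $1/5$ for BCE and $1/2$ for the hinge losses with $\lambda\le1/5$. On the hard datasets, sending all the data is nearly optimal in both communication and leakage.

The results concern worst-case data and a fixed regularization constant. The leakage bounds do not exclude privacy based on cryptographic assumptions or a trusted server. The sharp dependence on $d$ and $\lambda$, and the expected risk with the RBF kernel, remain open.

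## Appendix A. Smooth loss functions

Fix $\gamma\in(0,1)$. The BCE loss is $\phi_0(s)=\log(1+e^{-s})$. With $\sigma(s)=1/(1+e^{-s})$, it gives
$$\phi'_{\rm mup}(s;y)=\sigma(s)-(1+y)/2.$$
The function $\sigma$ is holomorphic and bounded on the strip $|\mathrm{Im}\,s|\le2$.

The smoothed and quadratic hinge losses vanish for $s\ge1$. Their derivatives are, respectively,
$$\phi_0'(s)=-\frac{(1-s)_+-(1-\gamma-s)_+}{\gamma},\qquad \phi_0'(s)=-\frac{(1-s)_+}{\gamma}.$$
All three losses are nonnegative, convex, nonincreasing and $1/\gamma$-smooth, and have $\phi_0'(0)<0$.

We use Bernstein's approximation theorem [13, Ch. 8] in the following form. If a function is holomorphic and bounded by $M$ on a fixed complex neighborhood of $[-1,1]$, then its $j$th Chebyshev coefficient and its degree-$j$ truncation error on $[-1,1]$ are at most $CMe^{-cj}$. The constants depend only on the neighborhood.

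## Appendix B. Proof for Lemma 1

Both clients start at $0$ and run projected gradient descent on $\mathcal K$ with step $1/L$, using the announced gradients. The exact update is a contraction with factor $1-\lambda/L$ and fixed point $f_\star$. By Minkowski's inequality,
$$\big(\mathbb E\|f^{(t)}-f_\star\|^2\big)^{1/2}\le(1-\lambda/L)^t\|f_\star\|+\sqrt D\,\rho/\lambda.$$
Since $R[f]-R[f_\star]\le\frac L2\|f-f_\star\|^2$, it suffices to take $t=O(\log(1/\epsilon))$ and $\rho=c\sqrt{\epsilon/D}$. □

## Appendix C. Proof for Lemma 2

We first prove the following claim. If a distribution on $\{\pm1\}^N$ has Kullback–Leibler divergence $K$ from the uniform distribution, then its covariance $\Sigma$ has at most $20K$ eigenvalues below $1/2$.

Put $\beta_i=\mathbb E\big[(\mathbb E[a_i\mid a_{<i}])^2\big]$. The chain rule and Pinsker's inequality give $\sum_i\beta_i\le2K$. Hence $J=\{i:\beta_i\le1/2\}$ omits at most $4K$ indices.

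The determinant of $\Sigma_{JJ}$ is the product of the mean square errors of the best affine predictions of $a_i$ from the earlier coordinates in $J$. The $i$th error is at least $1-\beta_i\ge4^{-\beta_i}$. Since $\operatorname{tr}\Sigma_{JJ}\le|J|$, the eigenvalues $\mu_j$ of $\Sigma_{JJ}$ satisfy
$$\sum_j(\mu_j-1-\ln\mu_j)\le2K\ln4.$$
Every summand is nonnegative, and it exceeds $0.19$ when $\mu_j<1/2$. So there are at most $15K$ such eigenvalues. Cauchy interlacing proves the claim.

Now condition on $\Pi$. The probability of a transcript factors into a function of $a$ and a function of $b$, so $a$ and $b$ remain independent. Let $K_A,K_B$ be their conditional divergences and $\Sigma_A,\Sigma_B$ their conditional covariances. We have $\mathbb E[K_A+K_B]=I(a,b;\Pi)$. By Markov's inequality, with probability at least $\pi_0/2$, both the distance assumption and $20(K_A+K_B)\le\ell$ hold.

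Fix such a transcript. By the claim, $\Sigma_A\succeq Q_A/2$ and $\Sigma_B\succeq Q_B/2$ for orthogonal projectors whose coranks sum to at most $\ell$. The variable $(a-\mathbb Ea)^\top M_\Pi(b-\mathbb Eb)$ is orthogonal to every function of $a$ alone or $b$ alone. Therefore
$$\mathbb E[\xi^2\mid\Pi]\ge\operatorname{tr}(M_\Pi^\top\Sigma_AM_\Pi\Sigma_B)\ge\tfrac14\|Q_AM_\Pi Q_B\|_F^2\ge\tau^2/4.$$
The last step holds because $M_\Pi-Q_AM_\Pi Q_B$ has rank at most $\ell$. Averaging over $\Pi$ completes the proof. □

## Appendix D. Proof for Theorem 1

For the upper bound, the clients sample $O(\rho^{-2})$ triples from the list and exchange the corresponding records. This estimates a gradient coordinate with RMS error $\rho$. Lemma 1 gives exponent at most $1$.

For the lower bound, let $d=1$ and $n=m$. Client A holds the records $(0,a_i)$ and client B holds the records $(b_j,+1)$, for uniform $a,b\in\{\pm1\}^m$. Take $g(x)=x$, which has norm at most one, and let $\xi=\langle\nabla R[\hat f],g\rangle$. Given $\Pi$, each example depends on at most two bits. So $\xi$ has the form in Lemma 2, and (1) gives $\mathbb E\xi^2\le2L\epsilon$.

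Call a triple $(i,j,\eta)$ *good* if $i$ belongs to A, $j$ belongs to B, $\eta\in[1/4,3/4]$, and neither record occurs in another triple. Each triple is good with probability at least
$$2\pi_0:=\tfrac14e^{-2}\Pr\big(\eta\in[1/4,3/4]\big).$$
There are at most $m$ good triples. Hence, with probability at least $\pi_0$, there are at least $\pi_0m$ of them.

The coefficient of $y$ in $\phi'_{\rm mup}(s;y)$ is
$$w(s)=\tfrac12\big(\phi_0'(s)+\phi_0'(-s)\big)\le\tfrac12\phi_0'(0)<0.$$
For a good triple, the coefficient of $a_ib_j$ in $\xi$ is therefore
$$\frac{\eta(1-\eta)}{2m}\Big(w(\hat f(\eta))+w(\hat f(-\eta))\Big),$$
which has absolute value at least $c/m$. The good triples form a diagonal submatrix of $M_\Pi$. Thus Lemma 2 applies with $\ell=\pi_0m/2$ and $\tau^2\ge c/m$. Leakage at most $\pi_0^2m/80$ forces $\epsilon\ge c/m$, as required. □

## Appendix E. Proof for Theorem 2

For $p=1$, the quantities $f(x_\eta)$, $g(x_\eta)$ and $y_\eta$ are affine in $\eta$. Hence $F$ is a sum of $O(1)$ terms $g_1(\zeta)g_2(\zeta')S(u,v)$, where
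$$S(u,v)=\mathbb E_\eta\big[w(\eta)\,\psi((1-\eta)u+\eta v)\big].$$
Here $w$ is a fixed polynomial, and $g_1$, $g_2$, $u=u(\zeta)$ and $v=v(\zeta')$ are bounded. The function $\psi$ is $\phi_0'$ for BCE, and $\psi(s)=s_+$ for the hinge losses.

We claim that the range of $u$ splits into $O(\log(1/\rho))$ intervals, independent of $v$, on each of which $S(\cdot,v)$ is within $O(\rho)$ of a polynomial of degree $O(\log(1/\rho))$.

For BCE, Bernstein's theorem gives this with one interval. For $\psi(s)=s_+$, use the constant $S(0,v)$ on $|u|\le\rho$, and split the rest into dyadic intervals. Since $s_+=s+(-s)_+$, it suffices to treat $u>0$.

If $v\ge0$, then $S$ is affine in $u$. If $v<0$, put $\vartheta=u/(u-v)$. Substituting $\eta=s\vartheta$ gives
$$S(u,v)=\frac{(u-v)\,\vartheta^{\alpha+1}}{\mathrm B(\alpha,\alpha)}\int_0^1(1-s)\,w(s\vartheta)\,s^{\alpha-1}(1-s\vartheta)^{\alpha-1}\,ds.$$
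For complex $u$ with $\mathrm{Re}\,u>0$, we have $|\vartheta-1/2|<1/2$, and so $1-s\le|1-s\vartheta|\le2$. Thus $S(\cdot,v)$ extends holomorphically to that half-plane, and is uniformly bounded for bounded $u,v$. Bernstein's theorem, applied to each rescaled dyadic interval, proves the claim.

For each interval, A sends the averages of $g_1$ times the indicator of the interval times each rescaled Chebyshev polynomial in $u$. These are $O(\log^2(1/\rho))$ numbers of $O(\log(1/\rho))$ bits each. The Chebyshev coefficients are bounded functions of $v$, so B can announce $\Gamma$ with error $O(\rho)$. Equation (2) and Lemma 1 with $D=d+1$ finish the proof. □

## Appendix F. Proof for Lemma 3

The labels are independent of the features, and $\phi_{\rm mup}$ is affine in the label. The loss in $R_{P_0}$ can therefore be replaced by $\bar\phi=\phi_{\rm mup}(\cdot\,;4/5)$.

A mixed feature has the form $X=e_0/2+Z$. The law of $Z$ is invariant under orthogonal maps of $e_0^\perp$, and $\|Z\|^2$ converges in distribution to $(1-2\eta(1-\eta))/4$. By uniqueness, $f_0$ has the same invariance. Stationarity gives
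$$f_0(\theta e_0+z)=-\lambda^{-1}\,\mathbb E\big[\bar\phi'(f_0(X))\,(1+\theta/2+\langle Z,z\rangle)^p\big].$$
Averaging over the direction of $Z$ yields (3), with
$$c_j=-\lambda^{-1}\binom p{2j}\,d_0^{\,j}\,\mathbb E[u_1^{2j}]\;\mathbb E\big[\bar\phi'(f_0(X))\,\|Z\|^{2j}\big].\tag{5}$$

We have $d_0^{\,j}\,\mathbb E u_1^{2j}\to(2j-1)!!$ and $\|f_0\|=O(1)$. Thus $c_j=O(1)$, and $f_0(X)=s_d+O(1/d)$ uniformly, where $s_d=c_0(5/4)^p$. Equation (5) with $j=0$ now reads
$$\lambda s_d+(5/4)^p\,\bar\phi'(s_d)=O(1/d).$$
As a function of $s_d$, the left side increases with slope at least $\lambda$ and is negative at $0$. Hence $s_d$ tends to its unique root $s>0$. At that root $\bar\phi'(s)<0$, so (5) shows that every $c_j$ has a positive limit.

For the hinge losses, $\bar\phi'(1)>0$, so $s<1$. Also $-\bar\phi'(t)\ge4/5-t$ on $[0,4/5]$. For $p\ge2$ and $\lambda\le1/5$, this gives
$$s\ge\frac45\cdot\frac{(5/4)^p}{\lambda+(5/4)^p}>0.7.$$
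Therefore $c_0^\infty(3/2)^p=s(6/5)^p>0.7\cdot1.44>1$. □

## Appendix G. Proof for Lemma 4

Let $m=\lceil CN/\Delta^2\rceil$. Draw $m$ independent records from $P_0$, with empirical distribution $\hat P_0$. The gradient $\nabla R_{\hat P_0}[f_0]$ is an average of $m^2$ bounded vectors, indexed by pairs of records. Vectors with two distinct indices have mean $\nabla R_{P_0}[f_0]=0$, and vectors with disjoint index pairs are independent. The mean square norm of the gradient is thus $O(1/m)$. Fix a list for which its norm is $O(m^{-1/2})$.

Give this list to both clients, and replace its first $N$ records as follows. The $i$th record of A is $(x_i,+1)$ if $a_i=1$, and $(0,+1)$ otherwise. The $j$th record of B is defined in the same way from $x_j'$ and $b_j$. For all $a,b$,
$$\lambda\|f_\star-f_0\|\le\|\nabla R_P[f_0]\|=O(m^{-1/2}+N/m).$$
For large $C$, this gives $\|f_\star-f_0\|\le\Delta/2$. Since $\mathbb E\|\hat f-f_\star\|^2\le2\epsilon/\lambda$, the event $\|\hat f-f_0\|\le\Delta$ has probability at least $1/2$.

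Let $\xi=\langle\nabla R_P[\hat f],1\rangle$, where the constant function $1$ has norm one. By (2), $\xi$ has the form in Lemma 2. The coefficient of $a_ib_j$ is $1/(8m^2)$ times an alternating sum of four values of $F$. One value is $(G_{\hat f})_{ij}$, and each of the others depends on at most one index. Hence $8m^2M_\Pi-G_{\hat f}$ has rank at most two.

Let $Q=(I_q-\mathbf 1\mathbf 1^\top/q)^{\otimes k}$. A monomial in $z_i$ of degree less than $k$ is independent of some $i_l$. So $Q$ annihilates every low-degree matrix. The matrix $QH^{\otimes k}$ has $(q-1)^k\ge N/2$ singular values equal to $\sqrt N$. On the event above, every matrix $Y$ of rank at most $N/4$ therefore satisfies
$$\|G_{\hat f}-Y\|_F\ge\|\chi QH^{\otimes k}-QY\|_F-|\chi|N/4\ge|\chi|N/4.$$

Apply Lemma 2 with $\pi_0=1/2$, $\ell=N/8$ and $\tau=|\chi|N/(32m^2)$. If the leakage is at most $N/640$, then (1) gives
$$2L\epsilon\ge\tau^2/16\ge c\,\chi^2\Delta^8/N^2.$$
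This contradicts the assumption on $\epsilon$ when its constant is small enough. □

## Appendix H. Proof for Theorem 3

*Upper bound (the protocol of [7]).* Each client sends $N$ independent samples of its records, with empirical distributions $\hat P_A$ and $\hat P_B$. The clients announce
$$\mathbb E_{P_A\times\hat P_B}F+\mathbb E_{\hat P_A\times P_B}F-\mathbb E_{\hat P_A\times\hat P_B}F.$$
Up to sign, the error is the average over the $N^2$ sampled pairs of $F$ centered in each argument. These terms are bounded and pairwise orthogonal, so the RMS error is $O(1/N)$. Lemma 1 gives exponent at most $1/2$.

*Lower bound.* By Lemma 3, there is a constant $\theta_1\in(1/2,1)$ with $c_0^\infty(1+\theta_1/2)^p>1$. Put $r=(1-\theta_1^2)^{1/2}$.

The two smallest possible values of $t_{ij}$ are $t_0=-q^{-1/2}$ and $t_1=t_0+2/(k\sqrt q)$. Let $v_0=(1+t_1)/2$. For large $q$, Lemma 3 and the intermediate value theorem give $\theta\in[1/2,\theta_1]$ such that
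$$f_0(\theta e_0+rz)=1\quad\text{when }\|z\|^2=v_0.$$
By (3), this function of $\|z\|^2\in[0,1]$ increases with slope $\Theta(1/q)$. It stays within $O(1/q)$ of $1$, where both losses have derivative $-(1-s)_+/\gamma$.

The squared norm in (4) equals
$$\frac{1+t_{ij}}2+2(1-t_{ij})(\eta-\tfrac12)^2.$$
If $t_{ij}\ge t_1$, this is at least $v_0$, and $(G_{f_0})_{ij}=0$. If $t_{ij}=t_0$, it is at most $v_0-1/(2k\sqrt q)$ whenever $(\eta-\frac12)^2\le1/(8k\sqrt q)$. That event has probability at least $cq^{-1/4}$. In this case $(G_{f_0})_{ij}=-\psi$ for a common value $\psi$ with
$$cq^{-1}q^{-1/2}q^{-1/4}\le\psi\le1.$$
Consequently,
$$(G_{f_0})_{ij}=-\psi\prod_{l=1}^k\frac{1-H_{i_lj_l}}2.$$

Each $H_{i_lj_l}$ is linear in $z_i$. So $G_{f_0}-\chi H^{\otimes k}$ is low-degree for $\chi=-\psi(-1/2)^k$, and $|\chi|\ge cq^{-7/4}$. Take $\Delta=q^{-2}$. If $\|f-f_0\|\le\Delta$, the entries of $G_f-G_{f_0}$ are $O(q^{-2})$, which is below $|\chi|/4$ for large $q$.

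Lemma 4 now gives leakage at least $cq^k$, with $m=O(q^{k+4})$, whenever $\epsilon\le q^{-2k-20}$. Given $\epsilon$, let $q$ be the largest power of two satisfying this inequality. Then $m\le\epsilon^{-1/2}$ and $d=O(\epsilon^{-1/(2k+20)})$, and the leakage is at least $c\,\epsilon^{-k/(2k+20)}$. Taking $k$ large in terms of $\delta$ proves the leakage bound. Since $\delta$ is arbitrary, no factor $d^C$ can lower the exponent. □

## Appendix I. Proof for Lemma 5

Write $\mu=\mathbb E_{P_A}\Xi$ and $\nu=\mathbb E_{P_B}\Xi'$. Split $T=T_N+T'$, where $T_N$ has rank at most $N$ and $\|T'\|=s_{N+1}(T)$. Client A sends the $N$ coordinates of $\mu$ along the leading left singular vectors, and B computes $\langle\mu,T_N\nu\rangle$.

Next, each client sends $N$ independent samples of its records. Their feature means $\hat\mu,\hat\nu$ become public, and
$$\langle\mu,T'\nu\rangle=\langle\mu,T'\hat\nu\rangle+\langle\hat\mu,T'\nu\rangle-\langle\hat\mu,T'\hat\nu\rangle+\langle u,v\rangle,$$
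where $u=\mu-\hat\mu$ and $v=T'(\nu-\hat\nu)$. Each of the first three terms is known to a client.

For the last term, the clients use $N$ shared random sign vectors $g_l$ and compute $N^{-1}\sum_l\langle g_l,u\rangle\langle g_l,v\rangle$. Given the samples, this estimate is unbiased and has variance at most $2\|u\|^2\|v\|^2/N$. The vectors $u,v$ are independent, with $\mathbb E\|u\|^2=O(1/N)$ and $\mathbb E\|v\|^2=O(\|T'\|^2/N)$. The mean square error is therefore $O(\|T'\|^2/N^3)$. □

## Appendix J. Proof for Theorem 4

*Upper bound.* Fix $\delta\in(0,1)$, and write $\|\cdot\|_s$ for the Schatten $s$-norm. Since $|\phi'_{\rm mup}|\le1$, stationarity places $f_\star$ in the compact convex set
$$\mathcal K=\lambda^{-1}\operatorname{conv}\{\pm\kappa(z,\cdot):\|z\|\le1\}.$$
Fix $f\in\mathcal K$. We estimate $\Gamma$ in four steps.

**Step 1: fixing the mixing weight.** The map $\eta\mapsto f(x_\eta)$ is a real polynomial of degree at most $p$ that is $O(1)$ on $[0,1]$. Its imaginary part is therefore at most $2$ in absolute value on a fixed complex neighborhood of $[0,1]$. By Bernstein's theorem, Gauss quadrature for the Beta distribution with $O(\log(1/\rho))$ nodes computes $F$ within $\rho$, uniformly in the records.

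At each node, expand $g(x_\eta)$ and $y_\eta$ into $O(1)$ products of bounded functions of one record. The label term then needs only $O(1)$ local averages. It remains to estimate
$$\mathbb E_{P_A\times P_B}\big[\sigma(f(x_\eta))\,g_1(x)\,g_2(x')\big]\tag{6}$$
for fixed $\eta$ and bounded $g_1,g_2$.

**Step 2: a nuclear norm bound.** Let $\Phi(x)=(p+1)^{-1/2}(x^{\otimes i})_{i=0}^p$, so that $\|\Phi(x)\|\le1$. The kernel $\kappa(z,x_\eta)$ is a combination of the products $\langle z,x\rangle^i\langle z,x'\rangle^j$ with nonnegative coefficients of sum $2^p$. Hence there is a public matrix $W$ with
$$f(x_\eta)=\Phi(x)^\top W\Phi(x'),\qquad \|W\|_1\le A:=\max\{1,(p+1)2^p/\lambda\}.$$

Let $W_1$ be the part of $W$ with singular values above a constant $\vartheta$, and let $W_2=W-W_1$. Then $\operatorname{rank}W_1\le A/\vartheta$ and $\|W_2\|_{1+\delta}^{1+\delta}\le A\vartheta^\delta$. Choose $\vartheta$ so that $\|W_2\|_{1+\delta}\le1/6$.

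**Step 3: localization.** Partition the unit balls of the column space and the row space of $W_1$ into $O(1)$ cells of radius at most $\omega=1/(18A)$, with centers in those balls. Split (6) according to the cells containing the projections of $\Phi(x)$ and $\Phi(x')$, and absorb the cell indicators into $g_1,g_2$.

On a pair of cells with centers $\bar u,\bar v$, write the projections as $\bar u+\omega u$ and $\bar v+\omega v$, with $\|u\|,\|v\|\le1$. Define $\Psi=(1,u,\Phi(x))/\sqrt3$ and $\Psi'=(1,v,\Phi(x'))/\sqrt3$. Both have norm at most one. With $s_0=\bar u^\top W_1\bar v$,
$$f(x_\eta)=s_0+\Psi^\top V\Psi',\qquad V=3\left[\begin{pmatrix}0&\omega\bar u^\top W_1\\ \omega W_1\bar v&\omega^2W_1\end{pmatrix}\oplus W_2\right].$$
The triangle inequality gives $\|V\|_{1+\delta}\le3(3A\omega+1/6)=1$.

**Step 4: expanding the sigmoid.** By Cauchy's estimate, the Taylor coefficients of $\sigma$ at $s_0$ satisfy $|\sigma_j|\le C2^{-j}$. Truncation at $J=O(\log(1/\rho))$ causes error at most $\rho$. The truncated integrand equals $\Xi^\top T\,\Xi'$, where
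$$\Xi=g_1\cdot\big(2^{-j/4}\Psi^{\otimes j}\big)_{j\le J},\qquad \Xi'=g_2\cdot\big(2^{-j/4}\Psi'^{\otimes j}\big)_{j\le J},\qquad T=\bigoplus_{j\le J}2^{j/2}\sigma_jV^{\otimes j}.$$
Both feature maps have norm $O(1)$. Schatten norms are multiplicative under tensor products, so $\|T\|_{1+\delta}=O(1)$. Thus $s_N(T)=O(N^{-1+\delta})$, and Lemma 5 gives RMS error $O(N^{-5/2+\delta})$.

The feature dimension is $(d+1)^{O(J)}$, so $O(\log^2(d/\rho))$ bits per real number suffice. With $\rho=c\sqrt{\epsilon/D}$, we may take $N=O((D/\epsilon)^{1/(5-2\delta)})$. Lemma 1 gives exponent at most $1/5$.

*Lower bound.* Use the probes with $\theta=0$ and $r=1$. By Lemma 3, $f_0(z)=h_d(\|z\|^2/d_0)$ for $z\perp e_0$, where the polynomials $h_d$ converge coefficientwise to a nonconstant polynomial $h$.

The function $\phi_0'\circ h$ is real analytic, bounded and nonconstant on $\mathbb R$, so it is not a polynomial. Hence $(\phi_0'\circ h)^{(k)}(0)\ne0$ for infinitely many $k$. Fix such a $k\ge1$.

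Let $\Delta=q^{-2p}$ and $\|f-f_0\|\le\Delta$. For a pair of probes, put
$$v_\eta=1-2\eta(1-\eta),\qquad u=\frac{2\eta(1-\eta)t_{ij}}{d_0},\qquad e=(f-f_0)\big((1-\eta)z_i+\eta z_j'\big).$$
Then $|u|=O(q^{-3/2})$ and $|e|=O(q^{-2p})$. By (4),
$$(G_f)_{ij}=\mathbb E_\eta\,\phi_0'\big(h_d(v_\eta/d_0+u)+e\big).$$

Expand the integrand in $(u,e)$ to total order $k$. The coefficients are bounded and do not depend on $i,j$ or $f$. The remainder is $O(q^{-3(k+1)/2})$. A monomial $u^se^l$ has degree at most $s+pl$ in $z_i$, and there are three cases.

- If $s+pl<k$, its contribution is low-degree.
- If $s+pl\ge k$ and $l\ge1$, its size is $O(q^{-3s/2-2pl})=O(q^{-3k/2-1})$.
- Otherwise the monomial is $u^k$. Since $H_{i_lj_l}^2=1$, the matrix $(t_{ij}^k)$ equals $k!\,(k\sqrt q)^{-k}H^{\otimes k}$ plus a low-degree matrix.

Therefore $G_f-\chi H^{\otimes k}$ is entrywise within $O(q^{-3k/2-1})$ of a low-degree matrix, where
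$$\chi=(k\sqrt q\,d_0)^{-k}\;\mathbb E_\eta\Big[(2\eta(1-\eta))^k\,(\phi_0'\circ h_d)^{(k)}(v_\eta/d_0)\Big].$$
By the choice of $k$, the expectation has a nonzero limit. Hence $|\chi|=\Theta(q^{-3k/2})$.

Lemma 4 now gives leakage at least $cq^k$, with $m=O(q^{k+4p})$, whenever $q$ is large and $\epsilon\le q^{-5k-21p}$. Given $\epsilon$, let $q$ be the largest power of two satisfying this inequality. Then $m\le\epsilon^{-1/5}$ and $d=O(\epsilon^{-1/(5k+21p)})$, and the leakage is at least $c\,\epsilon^{-k/(5k+21p)}$. Taking an admissible $k$ that is large in terms of $\delta$ completes the proof. □
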